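# THE DIMENSION-FREE POST-GRADIENT WORST CASE OF NESTEROV'S FAST GRADIENT METHOD HAS A LOGARITHMIC CORRECTION AND NEEDS UNBOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's fast gradient method can be stopped by testing the gradient at its queried points $x_k$ or at its post-gradient points $y_k$. We ask how many iterations the second test saves in the worst case. On $L$-smooth convex functions with $\|x_0-x_\star\|\le R$, the dimension-free worst case of the smallest squared queried gradient is known to be $L^2R^2/S_N$ for $N\ge7$, where $S_N=\sum_{k\le N}t_k^2$. Its post-gradient counterpart $Y_N$ was known exactly only at $N=1$, where it is attained in one dimension. We prove that in every dimension $d\ge N$,
$$Y_N=\frac{L^2R^2}{S_N+\big(\tfrac12\log N+O(1)\big)t_N^2}.$$
Hence, when the dimension is unrestricted, the post-gradient test at tolerance $\varepsilon$ lowers the worst-case iteration count by $\frac13\log(LR/\varepsilon)+O(1)$ as $\varepsilon\to0$. In dimension $d$ the coefficient $\frac12$ must be replaced by at least $\frac12+e^{-Cd}$. For large $N$, an extremal instance therefore needs at least $c\log\log N$ dimensions.

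## 1. Introduction

**The objects.** Let $\mathcal F_{0,L}(\mathbb R^d)$ denote the convex functions with $L$-Lipschitz gradient. Starting from $y_0=x_0$ and $t_0=1$, the fast gradient method (FGM) [5] computes
$$y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad t_{k+1}=\tfrac{1+\sqrt{1+4t_k^2}}2,\qquad x_{k+1}=y_{k+1}+\tfrac{t_k-1}{t_{k+1}}(y_{k+1}-y_k).$$
Put $S_N=\sum_{k=0}^Nt_k^2$. As in [1, 2], the *queried* and *post-gradient* measures are
$$W_N(L,R,d)=\sup\min_{0\le k\le N}\|\nabla f(x_k)\|^2,\qquad Y_N(L,R,d)=\sup\min_{0\le k\le N+1}\|\nabla f(y_k)\|^2 .$$
The suprema run over $f\in\mathcal F_{0,L}(\mathbb R^d)$ and starting points within distance $R>0$ of a minimiser $x_\star$.

**What is known, and where it stops.** Kim and Fessler [3] proved $Y_N\le W_N\le L^2R^2/S_N$. Du [2, Theorem 7.2] proved that the second inequality is an equality for $N\ge7$ and $d\ge N-4$. His instance has $y_{N+1}=x_\star$, so it gives no lower bound on $Y_N$, for which he reports only numerical values. The paper [1] determines $W_2$ and proves $Y_1=L^2R^2/9$, both with one-dimensional extremal functions. Its constant-gradient example works at every horizon, but gives only $Y_N\ge cL^2R^2/N^4$, whereas $S_N\sim N^3/12$.

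The values in [1] satisfy $W_2<Y_1<W_1$. At horizon one, then, the post-gradient test is worth less than one further iteration. We ask what it is worth at horizon $N$. Since one iteration adds about $t_N^2$ to $S_N$, the quantity to study is $\Delta_N(d)$, defined by
$$Y_N(L,R,d)=\frac{L^2R^2}{S_N+t_N^2\,\Delta_N(d)}.$$

**What this paper proves.** Logarithms are natural, and $c,C>0$ are absolute constants that may change from line to line.

- For all $N,d\ge1$, $\Delta_N(d)\ge(\frac12+e^{-Cd})\log N-C$ (Theorem 3.1).
- For $d\ge N$, $\Delta_N(d)\le\frac12\log N+C$ (Theorem 4.1).
- In unrestricted dimension, the worst-case iteration counts of the two tests differ by $\frac13\log(LR/\varepsilon)+O(1)$ as $\varepsilon\to0$ (Corollary 4.6).
- For large $N$, the dimension-free value of $Y_N$ is not reached in dimension below $c\log\log N$ (Corollary 4.7).

In particular, the first two statements give the order and the leading constant of the dimension-free $Y_N$. The first improves the Kim–Fessler bound on $Y_N$ in every dimension once $N$ is large.

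**Method.** Suppose that all post-gradient norms are at least one. A change of the queried gradient by a vector of length $\omega$ then dissipates extra energy, worth about $\omega^2/4$ iterations. With $j$ steps to go, the remaining energy forces $\omega^2\ge1/j$ on logarithmic average. For $j\gg\sqrt N$, a virial identity raises this to $3/j$. Each range occupies half of the logarithmic scales, and $\frac12\cdot\frac14+\frac12\cdot\frac34=\frac12$. The matching instance is a bundle of spirals turning at these rates, together with a slow component that sets them in motion.

## 2. Preliminaries

**2.1. Scaling.** We take $L=1$, $x_\star=0$ and $f(0)=0$. Replacing $f$ by $f(\varepsilon\,\cdot)/\varepsilon^2$ divides all points and gradients by $\varepsilon$. So $S_N+t_N^2\Delta_N(d)$ is the infimum of $\|x_0\|^2$ over instances satisfying
$$\|\nabla f(y_k)\|\ge1\qquad(0\le k\le N+1).\tag{1}$$

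**2.2. The recursion.** Write $T_k=t_k^2$ and $T_{-1}=0$, so that $T_k-T_{k-1}=t_k$. From $t_{k+1}-t_k=\frac12+\frac1{8t_k}+O(t_k^{-3})$ we get
$$t_k=\tfrac k2+\tfrac14\log k+O(1),\qquad S_k=\tfrac23t_k^3+O(t_k^2).\tag{2}$$
Put
$$g_k=\nabla f(x_k),\quad v_k=y_{k+1}-y_k,\quad w_k=T_ky_{k+1},\quad z_k=y_{k+1}+(t_k-1)v_k .$$
FGM is equivalent to $x_k=y_{k+1}+g_k$ together with
$$w_k-w_{k-1}=t_kz_k,\qquad z_k-z_{k-1}=-t_kg_k,\qquad w_{-1}=0,\quad z_{-1}=x_0.\tag{3}$$
Summation gives
$$y_{k+1}-z_k=\frac1{T_k}\sum_{i\le k}t_iT_{i-1}g_i.\tag{4}$$
For a constant gradient $g$, the solution is
$$z_k=x_0-T_kg,\qquad w_k=T_kx_0-\tfrac12(T_k^2+S_k)g.\tag{5}$$

**2.3. Interpolation inequalities.** Every $f\in\mathcal F_{0,1}$ satisfies (see [4])
$$A(x,x'):=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle-\tfrac12\|\nabla f(x)-\nabla f(x')\|^2\ge0 .$$
With $F_k=f(x_k)-\frac12\|g_k\|^2\ge0$, this gives
$$A(x_l,x_k)=F_l-F_k-\langle g_k,y_{l+1}-y_{k+1}\rangle\ge0 .$$
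In particular, the numbers
$$a_k=F_{k-1}-F_k+\langle g_k,v_k\rangle,\qquad b_k=\langle g_k,y_{k+1}\rangle-F_k\tag{6}$$
are nonnegative, being $A(x_{k-1},x_k)$ and $A(0,x_k)$. Set $a_0=0$. The energy $E_k=\|z_k\|^2+2T_kF_k$, with $E_{-1}=\|x_0\|^2$, satisfies
$$E_{k-1}-E_k=T_k\|g_k\|^2+2T_{k-1}a_k+2t_kb_k.\tag{7}$$
This follows by expanding $\|z_k+t_kg_k\|^2$, and uses only (3) and (6).

**2.4. Envelopes.** Let $\psi$ be a maximum of finitely many affine functions. Its Moreau envelope $f(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ belongs to $\mathcal F_{0,1}$, and
$$\nabla f(x)=g\iff g\in\partial\psi(x-g).\tag{8}$$
Taking $\psi(y)=\max(0,gy)$ on $\mathbb R$ and using (5) gives the constant-gradient bound
$$Y_N(1,1,d)\ge\Big(1+\frac{T_N^2+S_N}{2T_N}\Big)^{-2}.\tag{9}$$

## 3. The upper bound on the post-gradient measure

**Theorem 3.1.** *There is an absolute constant $C$ such that $\Delta_N(d)\ge(\frac12+e^{-Cd})\log N-C$ for all $N,d\ge1$.*

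Fix an instance in $\mathbb R^d$ satisfying (1), and put $\Lambda=(\|x_0\|^2-S_N)/T_N$. We must bound $\Lambda$ from below. By the Kim–Fessler bound $\Lambda\ge0$, so we may assume that $N$ is large. We may also assume $\Lambda\le\log N$.

### 3.1. The cost of turning

**Lemma 3.2.** *Let $D_k=\|g_k\|^2+2a_k$. Then $D_k\ge\|g_k\|^2\ge1$ for $0\le k\le N$, and*
$$(D_{k-1}-1)+(D_k-1)\ge\tfrac12\|g_k-g_{k-1}\|^2\qquad(1\le k\le N).$$

*Proof.* Let $h=\nabla f(y_k)$. Direct expansion gives
$$A(x_{k-1},y_k)+A(y_k,x_{k-1})=\langle h,g_{k-1}-h\rangle,$$
$$A(x_{k-1},y_k)+A(y_k,x_k)=a_k+\langle h,g_k-h\rangle .$$
The first identity yields $\|g_{k-1}\|^2\ge\|h\|^2+\|g_{k-1}-h\|^2$, also for $k=N+1$. The second yields $D_k\ge\|h\|^2+\|g_k-h\|^2$. Add the two inequalities and use (1). □

We now count time backwards from $N$. Define
$$G_j=g_{N-j},\quad e_j=D_{N-j}-1,\quad \Phi_j=F_{N-j},\quad p_j=y_{N+1-j}-y_{N+1},\quad q_j=\partial p_j,$$
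where $\partial$ is the forward difference in $j$. Define also
$$B_j=A(x_N,x_{N-j})=\Phi_0-\Phi_j+\langle G_j,p_j\rangle\ge0,$$
$$\beta=\frac1{T_N}\Big(E_N+2\sum_{k\le N}t_kb_k\Big),\qquad \Lambda_j=\beta+\sum_{i<j}e_i .$$
Summing (7) and then summing by parts,
$$\Lambda\ge\beta+\sum_{j<N}\frac{T_{N-j-1}}{T_N}e_j=\sum_{j=0}^N\frac{t_{N-j}}{T_N}\Lambda_j.\tag{10}$$
The last weights sum to one and are $O(1/N)$. Since $\Lambda_j$ is nondecreasing, $\Lambda_j\le C\log N$ for $j\le2N/3$.

**Lemma 3.3.** *We have $\sum_{j\le2N/3}B_j\le C\beta N$. For $j\le2N/3$,*
$$\|q_j\|^2+2\Phi_j\le(1+Cj/N)(j+C\Lambda_j).$$

*Proof.* Multiply $A(x_N,x_k)=F_N+b_k-\langle g_k,y_{N+1}\rangle$ by $t_kT_{k-1}/T_N$ and sum over $k$. Use (4) and $\langle y,y-z\rangle\ge\frac12\|y-z\|^2-\frac12\|z\|^2$ to obtain
$$\sum_k\frac{t_kT_{k-1}}{T_N}A(x_N,x_k)+\tfrac12\|y_{N+1}-z_N\|^2\le\tfrac12\beta T_N .$$
This proves the first claim. Since $y_{N+1}-z_N=(t_N-1)q_0$ and $2\Phi_0\le\beta$, it also gives $\|q_0\|^2+2\Phi_0\le C\beta$.

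The iteration reads $\mu_jq_{j+1}=q_j-G_j$, where $\mu_j=(t_{N-j-1}-1)/t_{N-j}=1-O(1/N)$. By (6),
$$\mu_j^2\|q_{j+1}\|^2+2\Phi_{j+1}=\|q_j\|^2+2\Phi_j+1+e_j .$$
Iterating proves the second claim. □

Let $J\ge1$ be the least integer such that $\Lambda_j\le\sqrt j$ for all $J\le j\le2N/3$. Then
$$J\le C\log^2N,\qquad\beta\le\sqrt J,\qquad\Lambda_J\ge\sqrt{J-1}.$$
For $J\le j\le N/2+2$, Lemma 3.3 and $\|G_j\|^2\le1+e_j$ give
$$\begin{gathered}\|G_j\|\le Cj^{1/4},\quad\|q_j\|\le Cj^{1/2},\quad\|p_j\|\le Cj^{3/2},\\ \partial q_j=-G_j+O(\sqrt j/N),\qquad\|q_j\|^2+2\Phi_j\le j+C\sqrt j+Cj^2/N .\end{gathered}\tag{11}$$

### 3.2. How fast the gradient must turn

Call a sequence on $[J,N/2]$ *negligible* if its sums over all subintervals are bounded by an absolute constant. Examples are $O(j^{-5/4}+1/N)$, the difference sequence of a bounded sequence, and $e_j/j$. The last is negligible by summation by parts, since $\Lambda_j\le\sqrt j$. We write $\simeq$, $\preceq$ and $\succeq$ for relations that hold up to a negligible term.

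**Lemma 3.4.** *On $[J,N/2]$,*
$$\|\partial G_j\|^2\succeq\frac1j+2\Big(\frac{\Phi_j}{j^2}+\frac{\|p_j\|^2}{j^4}\Big)\qquad\text{and}\qquad\|\partial G_j\|^2\succeq\frac3j-\frac{6B_j}{j^2}.$$

*Proof.* By (11), the sequences $\|p_j\|^2/j^3$ and $\langle p_j,q_j\rangle/j^2$ are bounded. Taking their differences gives
$$\frac{2\langle p_j,q_j\rangle}{j^3}\simeq\frac{3\|p_j\|^2}{j^4},\qquad\frac{\langle G_j,p_j\rangle}{j^2}\simeq\frac{\|q_j\|^2}{j^2}-\frac{3\|p_j\|^2}{j^4}.\tag{12}$$
Put $n_j=q_j/j-p_j/j^2$. The first relation gives $\|n_j\|^2\simeq\|q_j\|^2/j^2-2\|p_j\|^2/j^4$, so by (11),
$$\|n_j\|^2\preceq\frac1j-\frac{2\Phi_j}{j^2}-\frac{2\|p_j\|^2}{j^4}.\tag{13}$$
The second relation, with $\langle G_j,p_j\rangle\le\Phi_j+B_j$, gives
$$3\|n_j\|^2\simeq\frac{\|q_j\|^2+2\langle G_j,p_j\rangle}{j^2}\preceq\frac1j+\frac{2B_j}{j^2}.\tag{14}$$

Next, $\langle G_j,n_j\rangle$ is bounded and $\partial n_j=-G_j/j+O(j^{-3/2})$. Therefore
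$$\langle\partial G_j,n_j\rangle\simeq\frac{\langle G_{j+1},G_j\rangle}j\ge\frac{1-e_j-e_{j+1}}j\simeq\frac1j,$$
where the inequality is Lemma 3.2. Finally, for every $\kappa$,
$$\|\partial G_j\|^2\ge2\kappa\langle\partial G_j,n_j\rangle-\kappa^2\|n_j\|^2 .$$
Take $\kappa=1$ with (13), and $\kappa=3$ with (14). □

Put $J_1=\lceil\sqrt{NJ}\rceil$ and
$$Z=\sum_{J\le j<J_1}\Big(\frac{\Phi_j}{j^2}+\frac{\|p_j\|^2}{j^4}\Big).$$

**Proposition 3.5.** $\Lambda\ge\frac12\log N+\frac12Z-C$.

*Proof.* Use the first bound of Lemma 3.4 below $J_1$ and the second from $J_1$ on. By Lemma 3.3, $\sum_{J_1\le j\le N/2}B_j/j^2\le C\beta/J\le C$. For $J_1\le M\le N/2$, Lemma 3.2 then gives
$$4(\Lambda_{M+1}-\Lambda_J)\ge\sum_{J\le j<M}\|\partial G_j\|^2\ge3\log M-\log N-2\log J+2Z-C .$$
Since $\Lambda_J\ge\sqrt{J-1}\ge\frac12\log J-C$, and by monotonicity beyond $N/2$,
$$\Lambda_j\ge\tfrac12\log N+\tfrac12Z-\tfrac34\log(N/j)-C\qquad(J_1<j\le N).$$
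Insert this in (10). The weighted sum of $\log(N/j)$ is $O(1)$. The indices $j\le J_1$ have total weight $O(J_1/N)$, and $Z=O(\log N)$ by (11), so omitting them costs $O(1)$. □

### 3.3. The effect of the dimension

**Proposition 3.6.** $Z\ge e^{-Cd}\log N-C$.

*Proof.* Consider the integers $r$ with $J\le2^r$ and $2^{r+2}\le J_1$. Their number $n$ is at least $c\log N$. Put $I_r=[2^r,2^{r+1})$ and $I_r^+=[2^r,2^{r+2})$. Let $\zeta_r$ be the part of the sum $Z$ over $I_r^+$, so that $\sum_r\zeta_r\le2Z$.

Since $\sum_{J\le j<J_1}\|\partial G_j\|^2\le C\log N$, there is an absolute $C_1$ such that at least $3n/4$ of these $r$ satisfy
$$\sum_{j\in I_r^+}\|\partial G_j\|^2\le C_1.\tag{15}$$
Fix an integer $M\ge1$. Call $r$ *good* if (15) holds and $\zeta_r\le2^{-3M}$. We show that gradients from two good scales $r<r'<r+M$ are nearly orthogonal on average.

The inequality $A(x_{N-j},x_{N-i})\ge0$ implies
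$$\langle G_i,p_j\rangle\le\Phi_j+B_i .$$
Averaging over $i\in I_r$, we have
$$\operatorname{avg}B_i\le C2^r,\qquad\|\operatorname{avg}G_i\|\le C2^{-r/2},\qquad\operatorname{avg}\|G_i\|\le C .$$
The first bound follows from (12) and $B_i\le\sqrt J+\langle G_i,p_i\rangle$. The second follows by telescoping $\partial q_i$, and the third from $\|G_i\|^2\le1+e_i$.

Averaging over $j\in I_{r'}^+$, goodness gives $\operatorname{avg}\Phi_j\le C2^r$ and $\operatorname{avg}\|p_j\|\le C2^{3r/2}$. Since $|x|\le2y-x$ whenever $x\le y$ and $y\ge0$, we obtain
$$\operatorname{avg}_{i\in I_r,\,j\in I_{r'}^+}|\langle G_i,p_j\rangle|\le C2^r.\tag{16}$$

For an integer $1\le\ell\le2^{r'}$, (11) gives
$$\big\|p_{j+2\ell}-2p_{j+\ell}+p_j+\ell^2G_j\big\|\le\ell^2\Big(\sum_{j\le j'<j+2\ell}\|\partial G_{j'}\|+\frac{C\sqrt j}N\Big).$$
By (15), the average of the right side over $j\in I_{r'}$ is at most $C\ell^32^{-r'/2}$. Combining this with (16) and taking $\ell=\lceil2^{r/3+r'/6}\rceil$,
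$$\operatorname{avg}_{i\in I_r,\,j\in I_{r'}}|\langle G_i,G_j\rangle|\le C\big(2^r\ell^{-2}+\ell\,2^{-r'/2}\big)\le C2^{-(r'-r)/3}.$$

Let $\Sigma_r$ be the average of $G_iG_i^\top/\|G_i\|^2$ over $I_r$. It has trace one. As $\|G_i\|\ge1$, the last display gives $\operatorname{tr}(\Sigma_r\Sigma_{r'})\le C2^{-|r'-r|/3}$. If $M$ consecutive integers contain $\nu$ good ones, then summing over those,
$$\frac{\nu^2}d\le\Big\|\sum\Sigma_r\Big\|_F^2\le C_2\nu,$$
with $C_2$ absolute and independent of $M$. Hence $\nu\le C_2d$.

Choose $M=\lceil4C_2d\rceil$. There are then at most $n/4+C_2d$ good integers, so at least $n/2-C_2d$ integers have $\zeta_r>2^{-3M}$. Thus $2Z\ge2^{-3M}(n/2-C_2d)$, which proves the claim. □

Propositions 3.5 and 3.6 prove Theorem 3.1.

## 4. The matching instances

**Theorem 4.1.** *There is an absolute constant $C$ such that $\Delta_N(d)\le\frac12\log N+C$ whenever $d\ge N\ge1$.*

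By (9) we may assume that $N$ is large. We prescribe the sequence $w_k$, derive $z_k$ and $g_k$ from (3), and then construct a function with these gradients. The sequence is the orthogonal sum of a slow part and a fast part, marked by superscripts $\mathrm s$ and $\mathrm f$. We work in a real Hilbert space and pass to a finite-dimensional span at the end. For each part, and for their sum, put
$$V_k=\|z_k\|^2+2\langle g_k,w_k\rangle .$$

Parameters are chosen in this order: $\delta$ small, $Q$ large, $K$ a large integer, and $N$ large. The first three end up as absolute constants. Implied constants do not depend on $N$, and depend on $K$ only when written $O_K$. They do not depend on $Q$ until $Q$ is fixed in Lemma 4.4. The symbol $C_0$ denotes constants that are also independent of $\delta$.

Put $\tau=t_N+K/2$. For $s\in[T_{K-3},T_{N+1}]$, write
$$t=\sqrt s,\qquad u=2(\tau-t),\qquad m=tu/\tau\asymp\min(t,u)\ge cK .$$
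A subscript $k$ on a function of $s$ means evaluation at $s=T_k$. Each step changes $m_k$ by $O(1)$. Call $s$ *early* if $s\le\frac35\tau^2$ and *late* otherwise, and use the same words for $k$ according to $T_k$. Set
$$R_0^2=\tfrac23\tau^3+Q\tau^2+\tfrac12\tau^2\log N,\qquad\mathcal E(s)=R_0^2-\tfrac23t^3-Qs .$$

### 4.1. The slow part

Let $\varphi$ be a smooth convex function equal to $(1-x)_+$ for $|x-1|\ge\delta$, with $\varphi''\le C_0/\delta$. Put $\Omega(x)=x\varphi(x)$ and $\Psi=\Omega'^2-2\Omega\Omega''$. On $x\ge0$ we have $\Omega''\ge-2$ and $|\Psi|\le C_0$. Moreover, $\Psi=1$ on $[0,1-\delta]$ and $\Psi=0$ on $[1+\delta,\infty)$.

Let $d\pi=8\sqrt\sigma\,d\sigma$ on $(0,\sigma_0]$, where $\sigma_0$ is chosen to give total mass $R_0^2$. Thus $\tau^2/4\le\sigma_0=(\frac14+o(1))\tau^2$. In $L^2(\pi)$, define
$$w^{\mathrm s}_k(\sigma)=T_k\varphi(T_k/\sigma)+\frac{S_k}\sigma\varphi'(T_k/\sigma),\qquad\mathcal V(s)=\int\Psi(s/\sigma)\,d\pi(\sigma).$$
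Each coordinate $\sigma$ starts at $1$, follows the constant gradient $2/\sigma$, and comes to rest at $0$ when $T_k\approx\sigma$. The slow part vanishes at late indices.

**Lemma 4.2.** *The following estimates hold.*

(i) $V^{\mathrm s}_k=\mathcal V_k+O(T_k)$ *and* $\|g^{\mathrm s}_k\|^2=O(1/t_k)$.

(ii) $\|g^{\mathrm s}_{k+1}-g^{\mathrm s}_k\|=O(t_k^{-3/2})$, $\ \|v^{\mathrm s}_k\|=O(t_k^{1/2})$, *and* $\langle y^{\mathrm s}_{k+1},g^{\mathrm s}_l-g^{\mathrm s}_k\rangle=O(|k-l|)$.

(iii) $\langle y^{\mathrm s}_{k+1},g^{\mathrm s}_l-g^{\mathrm s}_k\rangle\le C_0\delta t_k-c(t_l-4t_k)_++O(1)$.

*Proof.* We drop the superscript. For $\sigma\le T_k/2$, all quantities vanish. For $\sigma\ge2T_k$, (5) gives
$$g_k=\frac2\sigma,\quad z_k=1-\frac{2T_k}\sigma,\quad z_k^2+2g_kw_k=1-\frac{4S_k}{\sigma^2},\quad\tfrac13\le y_{k+1}\le1,\quad v_k=O(t_k/\sigma).$$
The range $\sigma\asymp T_k$ has mass $O(t_k^3)$. There the second summand of $w_k$ is $O(t_k)$, and its first two differences in $k$ are $O(1)$ and $O(1/t_k)$. Taylor's formula gives
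$$w_k=\sigma\Omega(T_k/\sigma)+O(t_k),\quad z_k=\Omega'(T_k/\sigma)+O(t_k^{-1}),\quad g_k=-\frac{\Omega''(T_k/\sigma)}\sigma+O(t_k^{-3}).$$
In particular, $v_k=O(1/t_k)$ on this range. Also $g_{k+1}-g_k$ is $O(t_k^{-3})$ on it and zero elsewhere, while $y_{k+1}$ is bounded everywhere. Integration proves (i) and (ii).

For (iii), note that $g_l\le2/\sigma$ up to an error $O(\sigma^{-3/2})$ supported in $[T_l/2,2T_l]$. The $\pi$-integral of this error is $O(1)$. Hence the range $\sigma\ge2T_k$ contributes at most $O(1)-c(t_l-4t_k)_+$. The negative term comes from $[2T_k,T_l/5]$, where $g_l=0$.

The remaining range contributes at most
$$O(1)+\int\varphi(T_k/\sigma)\,\frac{2+\Omega''(T_k/\sigma)}\sigma\,d\pi .$$
This integrand is supported on $|T_k/\sigma-1|\le\delta$ and is at most $C_0/\sigma$. So the integral is at most $C_0\delta t_k$. □

### 4.2. The fast part

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
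$$X=\chi(u/\sqrt N)\,\big(3s(u-u^{3/4})-\mathcal E\big),\qquad P=\tfrac13(\mathcal E-\mathcal V+X),\qquad r=P/s .$$

For early $s$ we have $X=0$, and $R_0^2-\mathcal V$ differs from $\frac{16}3\min(s,\sigma_0)^{3/2}$ by at most $C_0\delta t^3$. Therefore, for small $\delta$ and large $K$,
$$r\ge t/10\qquad(s\text{ early}).\tag{17}$$
For late $s$ we have $\mathcal V=0$, and
$$u\le\mathcal E/s=u+\tfrac12\log N+O(1+u^2/N).\tag{18}$$
Thus $r$ is about $u/3$ for $\sqrt N\ll u\ll N$, and $r=u-u^{3/4}$ for $u\le\sqrt N$. On the whole interval,
$$P\asymp sm,\qquad|P^{(i)}|\le Csm\,(tm)^{-i}\quad(0\le i\le4).\tag{19}$$
For late $s$, this follows by differentiating the explicit formulas. For early $s$, use
$$R_0^2-\mathcal V=8s^{3/2}\int_0^{\sigma_0/s}\big(1-\Psi(1/x)\big)\sqrt x\,dx .$$

For $\lambda\in[-1,1]$, let $P_\lambda=(1+\lambda m^{-1/5})P$. It also satisfies (19). Choose $\theta_\lambda$ with $\theta_\lambda'=P_\lambda^{-1/2}$, and define the planar spiral
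$$w_\lambda=(1+\kappa_\lambda)P_\lambda e^{\mathrm i\theta_\lambda},\qquad\kappa_\lambda=P_\lambda''-\frac{9P_\lambda'^2}{8P_\lambda}+\frac{5s}{24P_\lambda}+\frac1{4t}+m^{-5/4}=O(1/m).$$
The fast part is $w^{\mathrm f}_k=(w_\lambda(T_k))_\lambda$. It lies in $L^2([-1,1];\mathbb C)$, with the uniform probability measure and the real inner product. The spread of frequencies keeps successive turns of the orbit apart.

**Lemma 4.3.** *Write $m=m_k$. The following hold.*

(i) $\|g^{\mathrm f}_k\|^2=1+\frac1{4r_k}+O(m^{-5/4})$, $\ V^{\mathrm f}_k=3P_k+O(T_k)$, *and* $\langle g^{\mathrm f}_k,y^{\mathrm f}_{k+1}\rangle=r_k+O(1)$.

(ii) *Every point of the segment $[g^{\mathrm f}_k,g^{\mathrm f}_{k+1}]$ has norm at least $1$.*

(iii) $\|v^{\mathrm f}_k\|=O(m^{1/2})$ *and* $\|g^{\mathrm f}_{k+1}-g^{\mathrm f}_k\|=O(m^{-1/2})$. *There is $c_1>0$ such that $\langle v^{\mathrm f}_p,g^{\mathrm f}_{i+1}-g^{\mathrm f}_i\rangle\ge\frac34$ whenever $|p-k|,|i-k|\le c_1\sqrt m$.*

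(iv) *If $|k-l|\le cm$, then*
$$\langle y^{\mathrm f}_{k+1},g^{\mathrm f}_k-g^{\mathrm f}_l\rangle\ge c\min\big(m,\,|k-l|^2m^{-2/5}\big)-O(\sqrt m).$$

(v) *For each fixed $c_2>0$, if $|k-l|\ge c_2m$, then $\langle y^{\mathrm f}_{k+1},g^{\mathrm f}_l\rangle=O(m^{7/10})$.*

*Proof.* First fix $\lambda$ and omit it from the notation. Put $\omega=t/\sqrt P\asymp m^{-1/2}$. By (19), $-w''=\alpha e^{\mathrm i\theta}$ with
$$\alpha=1+\kappa-P''-\tfrac32\,\mathrm iP'P^{-1/2}+O(m^{-3/2}).$$
This function changes by $O(m^{-3/2})$ in one step. The choice of $\kappa$ gives
$$|\alpha|^2=1+\tfrac5{12}\omega^2+\tfrac1{2t}+2m^{-5/4}+O(m^{-3/2}).$$

By (3), $z_k$ is the mean of $w'$ over $[T_{k-1},T_k]$, and
$$g_k=\gamma_k\int\alpha e^{\mathrm i\theta}\,d\nu_k,\qquad\gamma_k=\frac{t_k+t_{k-1}}{2t_k}=1-\frac1{4t_k}+O(t_k^{-2}).\tag{20}$$
Here $\nu_k$ is the triangular probability law on $[T_{k-2},T_k]$ with mode $T_{k-1}$. Its mean is $T_{k-1}+O(1)$ and its variance is $T_k/6+O(t_k)$. Hence $|\int e^{\mathrm i\theta}d\nu_k|^2=1-\omega_k^2/6+O(m^{-2})$, and
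$$|g_k|^2=1+\tfrac14\omega_k^2+2m^{-5/4}+O(m^{-3/2}).\tag{21}$$

Formula (20) also gives $g_k=\alpha_ke^{\mathrm i\theta_{k-1}}+O(1/m)$. Together with $v_k=(z_k-y_{k+1})/(t_k-1)$, this yields
$$\begin{gathered}\operatorname{Re}(g_ke^{-\mathrm i\theta_k})=1+O(1/m),\qquad g_{k+1}-g_k=\mathrm i\omega_ke^{\mathrm i\theta_k}+O(1/m),\\ v_k=\mathrm i\omega_k^{-1}e^{\mathrm i\theta_k}+O(1).\end{gathered}\tag{22}$$
Further, $|w'|^2=P+O(s)$, and $w'$ varies by $O(t)$ in one step. So $|z_k|^2=P_k+O(T_k)$.

Averaging these estimates over $\lambda$ proves (i), since $\lambda$ has mean zero. The phase advances by $O(m^{-1/2})$ per step, so (22) proves (iii). For each $\lambda$, a point of $[g_k,g_{k+1}]$ has squared modulus at least
$$\min(|g_k|^2,|g_{k+1}|^2)-\tfrac14|g_{k+1}-g_k|^2\ge1+2m^{-5/4}-O(m^{-3/2})\ge1 .$$
This proves (ii).

Now let $\Theta(\lambda)=\theta_\lambda(T_l)-\theta_\lambda(T_k)$. Its derivative is
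$$\Theta'(\lambda)=-\frac12\int_{T_k}^{T_l}m(s)^{-1/5}\big(1+\lambda m(s)^{-1/5}\big)^{-3/2}P(s)^{-1/2}\,ds,$$
which is monotone in $\lambda$. In case (iv), $|\Theta'|\asymp\Gamma:=|k-l|m^{-7/10}$, and the inner product is at least
$$\tfrac12r_k\operatorname{avg}_\lambda(1-\cos\Theta)-O(\sqrt m).$$
The mean of $1-\cos$ over any interval of length $\asymp\Gamma$ is at least $c\min(1,\Gamma^2)$. A change of variables proves (iv).

In case (v), insert (20) for $g_l$ and fix $s$ in the support of $\nu_l$. The phase $\theta_\lambda(s)-\theta_\lambda(T_k)$ has a monotone $\lambda$-derivative of modulus at least $cm^{3/10}$. The amplitude and its $\lambda$-derivative are $O(m)$, because $\partial_\lambda P_\lambda$ obeys the upper bounds in (19). One integration by parts in $\lambda$ gives $O(m^{7/10})$. □

### 4.3. The affine pieces

From now on $w_k=w^{\mathrm s}_k\oplus w^{\mathrm f}_k$. Note that $\|g_k\|\le2$. For $K\le k\le N+1$, put
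$$\ell_k(y)=\langle g_k,y\rangle-b_k,\qquad F_k=\ell_k(y_{k+1}).$$
We determine the $b_k$, up to a common additive constant, by requiring
$$\ell_k(y_{k+1})=\ell_{k+1}(y_{k+1}).\tag{23}$$
In the notation (6), this says that $a_{k+1}=0$. Let $k_0$ be the first late index.

**Lemma 4.4.** *For suitable absolute constants $Q$ and $b_{k_0}$, the following hold.*

(i) $b_k\ge0$ *and* $|b_k-b_{k-1}|\le C$.

(ii) *If $k$ is early, then $b_k-b_l\le C+C\log_+(t_l/t_k)$ for all $l$.*

(iii) *If $k$ is late, then $F_k\ge\frac14u_k^{3/4}$.*

*Proof.* Put $U_k=(V_k+S_k-R_0^2)/T_k$. By (2) and Lemmas 4.2 and 4.3,
$$U_k=X_k/T_k-Q+O(1).$$
Substituting $E_k=V_k-2T_kb_k$ and $a_k=0$ in (7) gives
$$2(b_k-b_{k-1})=U_k-U_{k-1}+\frac{U_k}{t_k-1}+\frac{T_k}{T_{k-1}}\big(\|g_k\|^2-1\big).$$
The quantity $X_k/T_k$ changes by $O(1)$ per step, is $O(\sqrt N)$, and is nonzero for only $O(\sqrt N)$ indices. Hence the increments of $b_k$ are bounded, and for $k<l$,
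$$2(b_l-b_k)=\frac{X_l}{T_l}-\frac{X_k}{T_k}+\sum_{k<i\le l}\Big(\frac1{4r_i}+\frac{O(1)-Q}{t_i}\Big)+O(1).\tag{24}$$
For $l\le k_0$, the $X$ terms vanish and $1/r_i=O(1/t_i)$. Fix $Q$ so large that every summand is then negative. This gives
$$-C-C\log(t_l/t_k)\le b_l-b_k\le C\qquad(k<l\le k_0).\tag{25}$$

For late $k$ with $u_k\ge\sqrt N$, (18) gives $0\le X_k/T_k\le2u_k-3u_k^{3/4}$ and $\mathcal E_k/T_k\ge u_k$. By (24), $b_k-b_{k_0}\ge-C$ and $b_k-b_{k_0}=X_k/(2T_k)+O(\log N)$. Since $F_k=r_k-b_k+O(1)$,
$$F_k\ge\frac{\mathcal E_k}{3T_k}-\frac{X_k}{6T_k}-b_{k_0}-O(\log N)\ge\tfrac12u_k^{3/4}-b_{k_0}-O(\log N).$$

Now suppose $u_k\le\sqrt N$. For late $i$ with $u_i\ge2\sqrt N$, we have $1/r_i=3/u_i+O(1/N+u_i^{-2}\log N)$. For $u_i\le\sqrt N$, we have $1/r_i=1/u_i+O(u_i^{-5/4})$. The intermediate indices contribute $O(1)$ to the sum of $1/r_i$, and $u_i-u_{i+1}=1+O(1/N)$. Therefore
$$\sum_{k_0<i\le k}\frac1{4r_i}=\tfrac12\log N-\tfrac14\log u_k+O(1).$$
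On the other hand, (18) gives
$$X_k/T_k=2u_k-3u_k^{3/4}-\tfrac12\log N+O(1).$$
The terms $\frac12\log N$ cancel in (24); this is what dictates the choice of $R_0$. We obtain
$$b_k-b_{k_0}=u_k-\tfrac32u_k^{3/4}-\tfrac18\log u_k+O(1),\qquad F_k\ge\tfrac12u_k^{3/4}-b_{k_0}-O(1).$$

In all cases $b_k\ge b_{k_0}-C$, with $C$ independent of $K$. Take $b_{k_0}=C$. This proves (i), and with (25) it proves (ii). Part (iii) follows once $K$ and $N$ are large. □

**Lemma 4.5.** *For $K\le k\le N$, we have $F_k\ge8$ and*
$$M_{kl}:=\ell_k(y_{k+1})-\ell_l(y_{k+1})\ge2\|g_k-g_l\|\qquad(K\le l\le N+1,\ l\ne k+1).$$

*Proof.* Write $m=m_k$ and assume $l\ne k$. There are three ranges.

*Near indices: $|k-l|\le c_1\sqrt m$.* Telescoping with (23) gives
$$M_{kl}=\sum\langle v_p,g_{i+1}-g_i\rangle .$$
The sum is over $k<p\le i<l$ if $l>k$, and over $l\le i<p\le k$ if $l<k$. It has at least $|k-l|/2$ terms. Each term is at least $\frac12$, by Lemmas 4.2(ii) and 4.3(iii). Since $\|g_k-g_l\|=O(|k-l|/\sqrt m)$, the claim follows for large $K$.

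In the other two ranges it suffices to show $M_{kl}\ge8$.

*Intermediate indices: $c_1\sqrt m<|k-l|\le c_2m$.* Lemmas 4.2(ii), 4.3(iv) and 4.4(i) give
$$M_{kl}\ge c\min\big(m,\,|k-l|^2m^{-2/5}\big)-C|k-l| .$$
The minimum is at least $|k-l|\min(1/c_2,\,c_1m^{1/10})$. Fixing $c_2$ small and taking $K$ large gives $M_{kl}\ge8$.

*Far indices: $|k-l|>c_2m$.* If $k$ is late, then Lemmas 4.3(v) and 4.4 give
$$M_{kl}\ge F_k-O(m^{7/10})\ge\tfrac14u_k^{3/4}-O(u_k^{7/10})\ge8 .$$
If $k$ is early, Lemmas 4.2(iii) and 4.4(ii) give, for every $l$,
$$\langle y^{\mathrm s}_{k+1},g^{\mathrm s}_l-g^{\mathrm s}_k\rangle+b_k-b_l\le C_0\delta t_k+O(1).\tag{26}$$
Here the term $-c(t_l-4t_k)_+$ absorbs the logarithm. By (17) and Lemma 4.3,
$$M_{kl}\ge t_k/10-C_0\delta t_k-O(t_k^{7/10})\ge8,$$
provided that $\delta$ was chosen with $C_0\delta\le1/20$.

It remains to bound $F_k$. For late $k$, use Lemma 4.4(iii). For early $k$, take $l=k_0$ in (26), where $g^{\mathrm s}_l=0$ and $b_l=O(1)$. This gives $F_k\ge r_k-C_0\delta t_k-O(1)\ge8$. □

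### 4.4. The first steps and the function

*Proof of Theorem 4.1.* Fix $K$ as above, and put
$$\bar c=\frac1{T_{K-1}}\sum_{i<K}t_iT_{i-1}\asymp K^2 .$$
We may assume $\bar c\ge10t_K$. Adjoin an orthogonal unit vector $\mathbf e$, and add $\bar cNT_{K-1}\mathbf e$ to every $w_k$ constructed so far. This changes none of the $z_k$, $g_k$, $b_k$ or $M_{kl}$. Define
$$\bar g=(y_K-z_{K-1})/\bar c,\qquad x_0=z_{K-1}+T_{K-1}\bar g .$$
The $\mathbf e$-coordinate of $\bar g$ is $N$. Its orthogonal component has norm $O_K(1)$, by the bounds on $v_{K-1}$.

Redefine the data before index $K$ by running (3) from $x_0$ with $g_0=\dots=g_{K-1}=\bar g$. By (4), this arrives exactly at the prescribed $z_{K-1}$ and $y_K$. We thus have a solution of (3) up to index $N$. The components of all the $y_k$ orthogonal to $\mathbf e$ have norm $O_K(N^{3/2})$.

Let $f$ be the Moreau envelope of
$$\psi=\max\{0,\bar\ell,\ell_K,\dots,\ell_{N+1}\},\qquad\bar\ell(y)=\langle\bar g,y\rangle-(\bar c-3)N^2 .$$
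All offsets are nonnegative, so $0$ minimises both $\psi$ and $f$. We check the gradients of $f$.

For $0\le k\le K$, the point $y_k$ is $y_K$ plus a nonnegative multiple of $\bar g$. So the $\mathbf e$-coordinates of $y_k$ and $y_k-\bar g$ are at least $(\bar c-1)N$. At these points $\bar\ell\ge2N^2-O_K(N^{3/2})$, while every other piece is at most $O_K(N^{3/2})$. By (8), $\nabla f(x_k)=\bar g$ for $k<K$, and $\nabla f(y_k)=\bar g$ for $k\le K$.

For $K\le k\le N$, the $\mathbf e$-coordinate of $y_{k+1}$ is at most $(\bar c-10)N$. So $\bar\ell<0$ on the closed ball of radius $2$ about $y_{k+1}$. By Lemma 4.5, $\psi=\max(\ell_k,\ell_{k+1})$ on that ball. By (23), both pieces are active at its centre, and hence $\nabla f(x_k)=g_k$.

Let $h$ be the point of least norm in $[g_k,g_{k+1}]$. Both endpoints $g$ satisfy $\langle g,h\rangle\ge\|h\|^2$, with equality for each endpoint that has positive weight in $h$. Therefore $h\in\partial\psi(y_{k+1}-h)$, and $\nabla f(y_{k+1})=h$. By Lemma 4.3(ii), $\|h\|\ge1$.

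The prescribed points are thus the FGM iterates of $f$, and (1) holds. The formulas in the proof of Lemma 4.2 give $\|z_{K-1}\|^2\le R_0^2+O_K(1)$. Hence, by (2),
$$\|x_0\|^2\le R_0^2+O_K(N^2)=S_N+T_N\big(\tfrac12\log N+O_K(1)\big).$$
Finally, restrict $f$ to the span of $x_0,\bar g,g_K,\dots,g_{N+1}$. This span contains all the points and gradients, and has dimension at most $N$. The function extends to any larger dimension by composition with an orthogonal projection. □

### 4.5. Consequences

Write $W_N$ and $Y_N$ for the suprema of the two measures over all dimensions.

**Corollary 4.6.** *As $N\to\infty$,*
$$Y_N=\frac{12L^2R^2}{(N+\log N+O(1))^3},\qquad\frac{Y_N}{W_N}=1-\frac{3\log N}{2N}+O\Big(\frac1N\Big).$$
*Let $N_x(\varepsilon)$ and $N_y(\varepsilon)$ be the least horizons with $W_N\le\varepsilon^2$ and $Y_N\le\varepsilon^2$, respectively. As $\varepsilon/(LR)\to0$,*
$$N_x(\varepsilon)-N_y(\varepsilon)=\tfrac13\log(LR/\varepsilon)+O(1).$$

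*Proof.* By (2), $S_N=\frac1{12}(N+\frac12\log N+O(1))^3$, and $W_N=L^2R^2/S_N$ for $N\ge7$ by [2, Theorem 7.2]. Theorems 3.1 and 4.1 then give the two expansions. With $n=(12L^2R^2/\varepsilon^2)^{1/3}$, inversion gives $N_x=n-\frac12\log n+O(1)$ and $N_y=n-\log n+O(1)$. □

**Corollary 4.7.** *For all sufficiently large $N$, if $Y_N(L,R,d)=Y_N$, then $d\ge c\log\log N$.*

*Proof.* The two theorems force $e^{-Cd}\log N\le C$. □

## 5. Beyond the logarithm: what is not settled

The bounded term in $\Delta_N$ is not determined here. For fixed $d$, Theorem 3.1 is one-sided: we do not prove $\Delta_N(d)=O(\log N)$. We also leave open whether the dimension bound $c\log\log N$ has the right order.

**Remark 5.1** (numerical, not used above). The one-dimensional bound (9) agrees to four significant digits with the values in [2, Table 2] for $1\le N\le7$, and is smaller at $N=8$. This suggests that the one-dimensional extremality proved in [1] for $Y_1$ lasts through horizon seven. Corollary 4.7 shows that no fixed dimension suffices at large horizons.

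## 6. Sources and prior numerics

**Upper bounds.** Taylor, Hendrickx and Glineur [4, Section 4.3] observed the rate $N^{-3/2}$ for the best gradient norm of FGM numerically, in the performance estimation framework of Drori and Teboulle [6]. Identity (7) is the Kim–Fessler certificate [3] written as an energy balance; compare [2, Lemma 2.2]. Section 3 adds inequalities that involve the post-gradient points and the last query. Its final trace argument is that of the Welch bound [9].

**Lower bounds.** Envelopes of polyhedral functions are a standard source of hard instances; see Du [2] and Ma and Chen [7]. The slow part of Section 4 is a smoothed version of the mechanism in Du's cone lift, in which a coordinate carries a constant gradient and is then stopped. The spiral amplitudes are a Liouville–Green approximation, and Lemma 4.3(v) is van der Corput's first-derivative estimate. Ryu [8] constructed slowly converging planar orbits of the continuous-time Nesterov flow, for a different purpose.

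**The question.** It arises from the exact small-horizon values of the two measures in [1]. We know of no earlier proof of a lower bound of order $N^{-3}$ for $Y_N$.

## 7. Verification

The proofs above use no numerical computation and have not been machine-checked. Their outside inputs are the interpolation inequality of Section 2.3, property (8) of Moreau envelopes, the Kim–Fessler bound and, in Corollary 4.6 only, Du's formula for $W_N$.
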